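# ONE CHERNOFF BOUND FOR THE FAST JOHNSON–LINDENSTRAUSS TRANSFORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the fast Johnson–Lindenstrauss transform (FJLT) of Ailon and Chazelle embeds $n$ vectors of $\ell_2^d$ into $\ell_p^k$ $(p=1,2)$ with relative error $\varepsilon$, for $k=O(\varepsilon^{-2}\log n)$. The transform, its running time, and the standing assumption $k\le d\le n$ are the original ones. A single Chernoff bound, derived from a second-order Taylor inequality, handles both norms and both tails. For $p=2$, a change of parameters also recovers the sharper sparsity bound of Fandina, Høgsgaard, and Larsen. We then give a short derivation of the Ailon–Chazelle bound for approximate nearest neighbor searching among $n\ge d$ points of $\ell_2^d$.

**Key words.** dimension reduction, sparse random matrices, concentration of measure, approximate nearest neighbors

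**AMS subject classifications.** 68W20, 60E15

## 1. Introduction.

A common way to speed up a geometric algorithm is to run it on a low-dimensional image of its input. Johnson and Lindenstrauss [11] showed that $k=O(\varepsilon^{-2}\log n)$ dimensions suffice to preserve the lengths of $n$ vectors of $\mathbb R^d$ to within a factor of $1\pm\varepsilon$. Their map is a dense random matrix, so applying it takes $O(dk)$ operations. Achlioptas [1] showed that two thirds of the entries may be zero.

Ailon and Chazelle [2] obtained an asymptotic saving with the *fast Johnson–Lindenstrauss transform* (FJLT). It spreads out the input with a randomized Fourier transform and then applies a very sparse Gaussian matrix. Their main result, the *FJLT lemma*, says that this map is a good embedding into both $\ell_1^k$ and $\ell_2^k$.

We give a simpler proof of that lemma in section 2, for both norms, with the original parameters and under the original assumption $k\le d\le n$. The proof uses Markov's inequality, Taylor's theorem, and basic properties of the normal distribution. It quotes no concentration theorem.

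**1.1. History of the FJLT lemma.** Once the input has been spread out, each output coordinate is a Gaussian with a random variance. The proof in [2] analyzes these variances by moving to an extreme point of a polytope, where they become scaled binomials. It then splits in two. For $\ell_1$, it bounds every moment of a coordinate and sums the resulting series. For $\ell_2$, it bounds each variance from both sides, shows that their sum is concentrated, conditions on them, and analyzes a weighted $\chi^2$ sum.

Matoušek [12] replaced the Gaussians by random signs and based the analysis on tails that are subgaussian up to a threshold. Wolff [13] treated rows with a fixed number of signs, using a Bernstein-type inequality and a normal approximation. In both papers the $\ell_1$ case has its own argument and needs a matrix denser than that of [2] by a factor of $\varepsilon^{-1}$. Garivier and Pilliat [8] gave an elementary treatment of sparse projections into $\ell_2$, but their bounds lose either a factor of $\varepsilon^{-2}$ in the density or logarithmic factors in the dimension. Das, Das Gupta, and Goswami [5] recently tracked the constants through the original $\ell_2$ proof.

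Fandina, Høgsgaard, and Larsen [6] discovered that for $\ell_2$ an even sparser matrix works. They too condition on the variances, which they allow to be as large as about $1/\varepsilon$. Their main technical task is a tail bound for the sum of the squared variances.

Our proof never conditions on the variances. It averages over a variance and its Gaussian together, in the pointwise inequality (6) below. As a result, it needs

- no extremal argument and no estimates of high moments;
- no concentration bound for the sum of the variances or of their squares;
- no correction of the mean after truncation;
- no separate concentration arguments for the two norms or the two tails.

Several ingredients are borrowed. The smoothing step, the reduction to Gaussians with random variance, and the use of a second moment to control the $\ell_1$ mean come from [2]. The cutoff of order $1/\varepsilon$ and a tail bound like (8) appear in [6]. Combining truncation with Chernoff's method is classical [7] (see [3] for a recent account), and truncation was applied to sparse projections in [12]. Our contribution is Lemma 3, which arranges this method so that it replaces the steps listed above.

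**1.2. Approximate nearest neighbor searching.** An *$\varepsilon$-approximate nearest neighbor* ($\varepsilon$-ANN) of a query $x$ in a finite set $S$ is a point of $S$ whose distance to $x$ is at most $1+\varepsilon$ times the minimum. The principal application of the FJLT in [2] is a data structure of size $n^{O(\varepsilon^{-2})}$ for $n\ge d$ points of $\ell_2^d$. With high probability it answers a given query in time $O(d\log d+\varepsilon^{-3}\log^2n)$.

We reprove this bound in section 3, without the preliminary $O(n)$-approximation, the handles, or the Poisson processes of [2]. The algorithm of [2] for the Hamming cube does not involve the FJLT, and we do not treat it.

## 2. The fast Johnson–Lindenstrauss transform.

Let $0<\varepsilon<1$, $p\in\{1,2\}$, and $2\le d\le n$, where $d$ is a power of two. (The last condition can be arranged by padding with zeros and doubling $n$.) Put

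$$
k=\lceil c\,\varepsilon^{-2}\ln n\rceil,\qquad q=\min\left\{\frac{128\,\varepsilon^{p-2}\ln^pn}{d},\,1\right\},
\tag{1}
$$

where $c$ is a large enough absolute constant. The transform is $\Phi=PHD$, with the following independent factors.

- $P$ is the $k\times d$ matrix with entries $q^{-1/2}b_{ij}g_{ij}$. Here $b_{ij}\in\{0,1\}$ has mean $q$, $g_{ij}\sim N(0,1)$, and all these variables are independent.
- $H$ is the normalized $d\times d$ Walsh–Hadamard matrix. It is orthogonal, has entries $\pm d^{-1/2}$, and can be applied in $O(d\log d)$ operations.
- $D$ is a $d\times d$ diagonal matrix of independent uniform signs.

The idea of the proof is as follows. A coordinate of $\Phi x$ has the form $\sqrt W\,G$, where $G$ is standard normal and $W$ has a bounded exponential moment. Chernoff's method calls for exponentiating $\lambda|\sqrt W\,G|^p$, with $\lambda$ of order $\varepsilon$. This is harmless as long as the exponent is at most $(W+G^2)/8$. For $p=1$ that is always the case, and for $p=2$ it is the case unless $W$ exceeds about $1/\varepsilon$.

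**LEMMA 1 (the FJLT lemma [2]).** *Let the parameters be as above, and if $p=2$ assume that $k\le d$. Let $X$ be a set of at most $n$ vectors in $\mathbb R^d$. With probability at least $1-6n^{-6}>2/3$, both of the following hold.*

1. *Every $x\in X$ satisfies*
$$(1-\varepsilon)\alpha_p\|x\|_2\le\|\Phi x\|_p\le(1+\varepsilon)\alpha_p\|x\|_2,$$
*where $\alpha_1=k\sqrt{2/\pi}$ and $\alpha_2=\sqrt k$.*
2. *The number of operations needed to apply $\Phi$ to any vector is*
$$O\big(d\log d+\min\{d\varepsilon^{-2}\log n,\ \varepsilon^{p-4}\log^{p+1}n\}\big).$$

*Remark.* The statement in [2] prints $\alpha_2=k$. That is the normalization of the squared norm, since $\mathbf E\|\Phi x\|_2^2=k\|x\|_2^2$.

*Proof.* By homogeneity it suffices to consider unit vectors. Fix one, $x$, and let $u=HDx$, which is again a unit vector. For every real $t$,

$$\mathbf E\big[e^{t\sqrt d\,u_j}\big]=\prod_i\cosh(tx_i)\le e^{t^2/2}.$$

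Markov's inequality gives $\mathbf{Pr}[\sqrt d\,|u_j|>t]\le2e^{-t^2/2}$ for $t>0$. Take $t=4\sqrt{\ln n}$ and sum over the $d\le n$ coordinates. Except with probability $2n^{-7}$,

$$
\max_j u_j^2\le\frac{16\ln n}{d}.
\tag{2}
$$

Fix $D$ so that (2) holds. The coordinates of $y=\Phi x=Pu$ are now independent and identically distributed. Given the indicators $b_j=b_{1j}$, the coordinate $y_1$ is a centered Gaussian of variance

$$W=q^{-1}\sum_jb_ju_j^2 .$$

Thus $y_1$ is distributed as $\sqrt W\,G$, where $G\sim N(0,1)$ is independent of $W$.

Set $\eta=\varepsilon/8$ if $p=1$, and $\eta=1/(8\ln n)$ if $p=2$. By (1) and (2),

$$
0<\eta\le1,\qquad\text{and either }\ q=1\ \text{ or }\ \max_ju_j^2\le\eta q.
\tag{3}
$$

**LEMMA 2.** *Under (3) we have $\mathbf E[W]=1$, $\ 1-\eta/2\le\mathbf E[\sqrt W]\le1$, and*

$$
\mathbf E[e^{tW}]\le\exp(te^{t\eta})\qquad\text{for all }t\ge0.
\tag{4}
$$

*Proof.* If $q=1$, then $W=1$ and the claims are clear. Otherwise $W=\sum_ja_jb_j$ with $0\le a_j\le\eta$ and $q\sum_ja_j=1$. Hence $\mathbf E[W]=1$, and

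$$0\le2-2\mathbf E[\sqrt W]=\mathbf E[(\sqrt W-1)^2]\le\mathbf E[(W-1)^2]\le q\sum_ja_j^2\le\eta .$$

Since $e^z-1\le ze^z$, we have $\mathbf E[e^{ta_jb_j}]=1+q(e^{ta_j}-1)\le\exp(qa_jte^{t\eta})$. Multiplying over $j$ gives (4). ∎

In particular, $\mathbf E[e^W]\le e^e<16$. The next lemma assumes nothing else about the distribution of $W$.

**LEMMA 3.** *There is an absolute constant $C\ge4$ with the following property. Let $W\ge0$ satisfy $\mathbf E[e^W]\le16$, and let $G\sim N(0,1)$ be independent of $W$. For $p\in\{1,2\}$, let $V_1,\dots,V_k$ be independent copies of $V=|\sqrt W\,G|^p$, and put $\mu=\mathbf E[V]$. Then, for $0<\delta<1$,*

$$
\mathbf{Pr}\left[\Big|\frac1k\sum_iV_i-\mu\Big|>\delta\right]\le2e^{-\delta^2k/(4C)}+k\,\mathbf{Pr}[W^{p-1}>1/\delta].
\tag{5}
$$

*For $p=1$ the last term is zero.*

*Proof.* Let $R=(W+G^2)/8$. Then $\sqrt W\,|G|\le4R$, so $V^2\le(4R)^{2p}\le4^4\,4!\,e^R$. Also,

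$$\mathbf E[e^{2R}]=\mathbf E[e^{W/4}]\,\mathbf E[e^{G^2/4}]\le16\sqrt2 .$$

We may therefore fix an absolute constant $C\ge4$ with $\mathbf E[V^2e^R]\le2C$.

Put $\lambda=\delta/(2C)\le\delta/8$, and let $A$ be the event $W^{p-1}\le1/\delta$. On $A$ we have $\lambda V\le R$: if $p=1$, then $\lambda V\le4\lambda R$, and if $p=2$, then $\lambda V=\lambda WG^2\le G^2/8$. Consequently, for $t=\pm\lambda$,

$$
\mathbf 1_A\,e^{tV}\le1+tV+\tfrac12t^2V^2e^R .
\tag{6}
$$

On $A$, this is Taylor's theorem. Off $A$, it holds because $e^R\ge1$ and $1+z+z^2/2>0$ for all real $z$. Taking expectations,

$$\mathbf E[\mathbf 1_Ae^{tV}]\le1+t\mu+C\lambda^2\le e^{t\mu+C\lambda^2}.$$

Let $A_i$ be the copy of $A$ that goes with $V_i$. By Markov's inequality and independence,

$$
\mathbf{Pr}\Big[\text{all }A_i\text{ hold and }t\sum_i(V_i-\mu)>\lambda\delta k\Big]
\le e^{-\lambda\delta k}\big(e^{-t\mu}\,\mathbf E[\mathbf 1_Ae^{tV}]\big)^k
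\le e^{(C\lambda^2-\lambda\delta)k}=e^{-\delta^2k/(4C)}.
$$

Adding these bounds for $t=\pm\lambda$ to the probability that some $A_i$ fails gives (5). ∎

Apply Lemma 3 to the variables $|y_i|^p$, with $\delta=\varepsilon/4$. For $c\ge448C$ we obtain

$$
\mathbf{Pr}\left[\Big|\frac{\|y\|_p^p}{k}-\mu\Big|>\frac\varepsilon4\right]\le2n^{-7}+k\,\mathbf{Pr}[W^{p-1}>4/\varepsilon].
\tag{7}
$$

**The $\ell_1$ case.** The last term of (7) vanishes. By Lemma 2, $\mu=\sqrt{2/\pi}\,\mathbf E[\sqrt W]$ is within $\varepsilon/16$ of $\sqrt{2/\pi}$. Since $\varepsilon/4+\varepsilon/16<\varepsilon\sqrt{2/\pi}$, the required estimate for $x$ holds except with probability $2n^{-7}$.

**The $\ell_2$ case.** Here $\mu=1$. Markov's inequality and (4), with $t=\eta^{-1}\ln(2/\varepsilon)$, give

$$
\mathbf{Pr}[W>4/\varepsilon]\le e^{2t/\varepsilon-4t/\varepsilon}=\exp\left(-\frac{2\ln(2/\varepsilon)}{\varepsilon\eta}\right).
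\tag{8}
$$

This is at most $e^{-1/\eta}=n^{-8}$. Since $k\le n$, (7) shows that $\|y\|_2^2/k$ is within $\varepsilon/4$ of $1$ except with probability $3n^{-7}$. The same is then true of its square root.

In either case, adding the probability that (2) fails and summing over $X$ shows that part 1 fails with probability at most $5n^{-6}$.

**Running time.** Applying $\Phi$ takes $O(d\log d+k+N)$ operations, where $N=\sum_{i,j}b_{ij}$. We have $\mathbf E[2^N]=(1+q)^{kd}\le e^{kdq}$ and $dq\ge1$. Hence

$$\mathbf{Pr}[N>3kdq]\le(e/8)^{kdq}\le e^{-k}\le n^{-6}.$$

Outside this event the cost is $O(d\log d+kdq)$, which by (1) is the bound in part 2. This proves Lemma 1. ∎

**2.1. A sparser matrix.** The $\ell_2$ case did not use the full strength of (8). Using it gives the upper bound of [6, Theorem 1].

**COROLLARY 4.** *Let $p=2$ and $k\le d\le n$. Lemma 1 remains true, with $O(d\log d+kdq)$ operations in part 2, for*

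$$q=\min\left\{\varepsilon,\ \frac{16\ln n}{d}\max\Big\{1,\frac{4\varepsilon\ln n}{\ln(2/\varepsilon)}\Big\}\right\}.$$

*Proof.* The proof above needs only (3), the bound $\mathbf{Pr}[W>4/\varepsilon]\le n^{-8}$, and $dq\ge1$.

If $q<\varepsilon$, let $1/\eta$ be the inner maximum. Then (2) implies (3), and (8) gives the tail bound. If $q=\varepsilon$, let $\eta=1$. Then (2) implies (3) because $d\ge k\ge16\varepsilon^{-1}\ln n$, and the tail bound is trivial because $W\le1/q=1/\varepsilon$. In both cases $dq\ge16\ln n>1$. ∎

## 3. ANN searching in Euclidean space.

Let $S$ be a set of $n\ge d$ points in $\mathbb R^d$, and let $x$ be a query chosen independently of the preprocessing. We charge unit cost for real arithmetic, comparisons, and rounding down.

After rescaling $\varepsilon$ by a constant, we may assume that $\varepsilon\le1/2$ and settle for an approximation factor of $1+O(\varepsilon)$. We may also assume that $\varepsilon\ge1/n$, since otherwise a scan of $S$ takes time $O(nd)=O(\varepsilon^{-2})$.

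Apply Lemma 1 with $p=1$ to $\{x-a:a\in S\}$, and fix a $\Phi$ for which its conclusions hold. We store $Q=\Phi(S)$, with a preimage for each point. At query time we compute $y=\Phi x$ in $O(d\log d+\varepsilon^{-3}\log^2n)$ operations. It remains to find an $O(\varepsilon)$-ANN of $y$ in $Q\subset\ell_1^k$, because passing to its preimage loses a factor of at most $(1+\varepsilon)/(1-\varepsilon)$.

We do so by table lookups on a grid and a binary search over radii. Both devices are standard (see [9]). The randomly shifted grid is mentioned in [2] as an alternative to the discretization used there.

**3.1. Part I: Testing one radius.** Let $\Lambda$ consist of the integer powers of $1+\varepsilon$ that lie in $[\Delta/6,\Delta/\varepsilon]$ for some nonzero $\ell_1$-distance $\Delta$ between two points of $Q$. Then $|\Lambda|=O(n^2\varepsilon^{-1}\log(6/\varepsilon))=O(n^4)$.

Choose $\theta$ uniformly in $[0,1)^k$. For $r\in\Lambda$, define $T_r(z)=\lfloor kz/r+\theta\rfloor$, rounding each coordinate. For fixed $z$, the $k$ variables $|T_r(y)_i-T_r(z)_i|$ are independent. The $i$th has mean $k|y_i-z_i|/r$ and equals either the floor or the ceiling of that mean.

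Hoeffding's inequality [10] states that a sum of $k$ independent variables, each confined to an interval of length one, deviates from its mean by more than $\varepsilon k$ with probability at most $2e^{-2\varepsilon^2k}$. There are $O(n^5)$ pairs $(r,z)\in\Lambda\times Q$. So, except with probability $O(n^{5-2c})=O(n^{-6})$, all of them satisfy

$$
\Big|\,\|T_r(y)-T_r(z)\|_1-\frac kr\|y-z\|_1\Big|\le\varepsilon k .
\tag{9}
$$

Assume this from now on. For each $r\in\Lambda$ we precompute a table of all points of $\mathbb Z^k$ within $\ell_1$-distance $(1+\varepsilon)k$ of $T_r(z)$ for some $z\in Q$. Each entry is labeled with one such $z$. To *test* $r$, we look up $T_r(y)$. By (9),

- a *hit* returns a label $z$ with $\|y-z\|_1\le(1+2\varepsilon)r$;
- a *miss* implies that $\|y-z\|_1>r$ for all $z\in Q$.

The number of integer vectors of $\ell_1$-norm at most $2k$ is at most $2^k\binom{3k}{k}\le16^k$. Thus each table has at most $n16^k$ keys, and the total storage is $n^{O(\varepsilon^{-2})}$.

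We keep each table in a ternary search tree [4]. A node compares the current coordinate of the query with the median of that coordinate over the remaining keys. Equality advances to the next coordinate, and inequality discards at least half of the keys. A test therefore takes $O(k+\log(n16^k))=O(k)$ time.

**3.2. Part II: Binary search over the radii.** Add to $\Lambda$ the radius $0$, counted as a miss, and the radius $\infty$, counted as a hit with an arbitrary label. Run a binary search that keeps a miss at its lower end and a hit at its upper end. This does not require the outcomes to be monotone. In $O(k\log n)=O(\varepsilon^{-2}\log^2n)$ time it finds consecutive radii $r<r'$, with a miss at $r$ and a hit at $r'$. We return the label $z$ of that hit.

Let $z^*$ be a nearest neighbor of $y$ in $Q$, and put $\rho=\|y-z^*\|_1$ and $\sigma=\|y-z\|_1$. Then $r\le\rho$ and $\sigma\le(1+2\varepsilon)r'$. We claim that

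$$\sigma\le(1+\varepsilon)(1+2\varepsilon)\rho .$$

Suppose not, and let $s$ be the largest integer power of $1+\varepsilon$ strictly below $\sigma/(1+2\varepsilon)$. Since $s\ge\sigma/((1+\varepsilon)(1+2\varepsilon))$, we have $r\le\rho<s<r'$ and $\sigma\le3s$. By the triangle inequality, $\Delta=\|z-z^*\|_1$ satisfies

$$2\varepsilon s<\sigma-\rho\le\Delta\le2\sigma\le6s .$$

Hence $s\in\Lambda$, which is impossible because $r$ and $r'$ are consecutive. This proves the claim, and with it Theorem 1 of [2].

**THEOREM 1.** *Let $S$ be a set of $n\ge d$ points in $\ell_2^d$, and let $0<\varepsilon<1$. There is a randomized data structure of size $n^{O(\varepsilon^{-2})}$ with the following property. For each fixed query, with probability $1-O(n^{-6})$ over the preprocessing, it returns an $\varepsilon$-ANN in $O(d\log d+\varepsilon^{-3}\log^2n)$ unit-cost operations.*

## 4. Concluding remarks.

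**Random signs.** For $p=2$, the proof also covers Matoušek's variant [12], in which the $g_{ij}$ are uniform signs. Define $G=y_1/\sqrt W$, with $G=0$ when $W=0$. Given the indicators $b=(b_j)$, we have $\mathbf E[e^{tG}\mid b]\le e^{t^2/2}$. So, for an independent $\gamma\sim N(0,1)$, the standard Gaussian linearization (see [8]) gives

$$\mathbf E[e^{G^2/4}\mid b]=\mathbf E[e^{\gamma G/\sqrt2}\mid b]\le\mathbf E[e^{\gamma^2/4}]=\sqrt2 .$$

The proof of Lemma 3 uses nothing else about $G$, and $\mu$ is still $1$. Hence the $\ell_2$ case of Lemma 1 and Corollary 4 hold for signs as well. The $\ell_1$ case does not carry over in this way, because its formula for $\mu$ uses normality.

**Constants and lower bounds.** We have made no attempt to optimize $c$, and the value that the proof gives is large. The order of $q$ in Corollary 4, on the other hand, matches the lower bound of [6, Theorem 2]. That bound applies, for small $\varepsilon$, when each fixed vector is to be preserved with failure probability $n^{-\Theta(1)}$.
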